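# Minimax Limits of SISO Frequency Response Estimation from Repeated Non-Steady-State Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to experiment-dependent constants, the smallest worst-case error with which one frequency response value of a stable single-input single-output plant of bounded order can be estimated from $Q$ repetitions of a persistently exciting non-steady-state experiment. The noise has zero mean and a bounded moment of order $\alpha\in[1,2]$, and may depend on the initial state. The initial states are random and satisfy a scale-free dispersion condition. Let $\Gamma$ be the reciprocal product of the normalized distances from the test frequency to the nearby poles. For equidistant poles, the optimal noise amplification is $\Gamma^{1+1/(Q+1)}$ until $Q$ reaches the number of those poles. It then stays at $\Gamma$ until $Q^{1-1/\alpha}$ reaches $\Gamma$, and forever if $\alpha=1$. We give the formula for arbitrary distances and a second-order cone program that attains it. For $Q\ge2$ and any fixed positive radius and weights, a recent distributionally robust estimator has worst-case amplification at least of order $\Gamma^2Q^{-(1-1/\alpha)}$.

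## I. Introduction

A frequency response function (FRF) must often be measured before the transients of the plant have decayed. In the frequency domain, a transient is a rational function with the same poles as the plant [2]. Local rational methods [3] and methods based on Willems' fundamental lemma [4], [5] use this structure to separate it from the forced response. The separation is ill-conditioned when lightly damped poles lie within one frequency bin of the test frequency.

Finite-sample FRF guarantees are available for periodic excitation and sub-Gaussian noise [6]. Damjanovic, van Heusden and Simpson-Porco [1] consider a much broader model, in which one experiment is repeated from random initial states under noise of unknown law. They propose a Wasserstein distributionally robust optimization (DRO) estimator and bound its error by a plant-dependent multiple of its optimal cost. They point out that this bound does not give consistency, and they leave the performance under varying initial states to future work. They give no lower bound.

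The closest lower bounds that we know of come from super-resolution. From one snapshot, the amplitudes of $p$ clustered sources have minimax error of order $\mathrm{SRF}^{2p-1}$ times the noise, where $\mathrm{SRF}$ is the super-resolution factor [7]. Several snapshots roughly halve the exponents if the amplitude matrix has full rank, which requires at least as many snapshots as sources [8], [9]. Those guarantees depend on a least singular value of the amplitude matrix. They also involve no input, whereas here the forced response and the transient share their poles and must be told apart.

*Contributions:* We study the model of [1] for stable single-input single-output (SISO) plants of bounded order, with dispersed initial states (Definition 1) and a bounded noise moment. Constants may depend on the experiment.

- Theorem 1 gives the minimax error for every number of repetitions, every profile of pole distances and every moment order in $[1,2]$. It needs no rank condition and no bound on the size of the transients. The first few repetitions lower the exponent of the condition number. A plateau follows, on which no estimator improves by more than a constant factor. The plateau example uses noise that depends on the initial state, as [1] permits.
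- Theorem 2 gives a convex estimator that attains this error without knowing the poles.
- Theorem 3 shows that the estimator of [1], with any fixed positive radius and weights and at least two repetitions, can miss the optimum by a full power of the condition number. Averaging the records first is also suboptimal.

*Organization:* Section II recalls the data model and the estimator of [1]. Section III defines the model class, Section IV states the results, and Section V works out an example. Proofs are in the Appendix.

*Notation:* Spectra are indexed by $\mathcal K=\{-(M-1),\dots,M-1\}$ and carry the Euclidean norm $\|\cdot\|$. We set $z_k=e^{\mathrm i\pi k/M}$ and $\Omega_k=z_k$. A function $f$ acts on a spectrum by $(fS)_k=f(z_k)S_k$, and $\|f\|_\infty$ is its maximum modulus on the unit circle. Total variation distance is $d_{\rm TV}$. The symbols $\lesssim,\gtrsim,\asymp$ and $c$ hide positive constants that depend only on the quantities $M,L,n,m,U$ of Section II, unless stated otherwise.

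## II. Repeated Non-Steady-State Frequency-Domain Data

Consider the real SISO system
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t,$$
with $A$ Schur stable of dimension $n_x\le2n$ and transfer function $H$. A fixed input of length $2M$, with spectrum $U$, is applied $Q$ times. Repetition $q$ yields
$$Y^{(q)}_k=H(z_k)U_k+z_kC(z_kI-A)^{-1}w_q+N^{(q)}_k,\qquad k\in\mathcal K.\tag{1}$$
Here $N^{(q)}$ is conjugate-symmetric noise and $w_q=x^{(q)}_0-x^{(q)}_{2M}$ is the boundary mismatch. If $x_{\rm per}$ is the initial state that makes the response periodic, then
$$w_q=(I-A^{2M})(x_0^{(q)}-x_{\rm per}).$$
Prescribing the law of $w_q$ is therefore equivalent to prescribing that of the initial state.

The target is $H(z)$, where $z=z_m$ and $1\le m\le M-1$. Fix a depth $L>2n$.

**Assumption 1 (Excitation).** We have $U_m\neq0$, and $(U,\Omega)$ is persistently exciting of order $L+2n$. That is, the map $(\phi,\psi)\mapsto\phi U+\psi\Omega$ is injective on pairs of polynomials of degree below $L+2n$.

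This is the excitation hypothesis of [1] for plants of order $2n$. For such polynomials it gives
$$\|\phi\|_\infty+\|\psi\|_\infty\lesssim\|\phi U+\psi\Omega\|.\tag{2}$$

Let $K=(z^i)_{0\le i<L}$ and $\Psi(S)G=\big(\sum_kz_k^iS_kG_k\big)_{0\le i<L}$. The estimator of [1] solves
$$
\begin{aligned}
\min_{G\in\mathbb C^{\mathcal K},\ y\in\mathbb C}\quad&\frac1Q\sum_{q=1}^Q\|\Psi(Y^{(q)})G-Ky\|+\varepsilon\mathcal L(G)\\
\text{subject to}\quad&\Psi(U)G=KU_m,\qquad\Psi(\Omega)G=0,
\end{aligned}\tag{3}
$$
and returns $y/U_m$. Here $\varepsilon$ is the Wasserstein radius. The regularizer $\mathcal L$ is determined by the Wasserstein weights, and we use only that it is a norm on the real vector space $\mathbb C^{\mathcal K}$.

## III. Setup for Minimax FRF Estimation: Dispersion and Condition Numbers

### A. Modelling of Initial States and Noise

A deterministic initial state is a special case of a random one, so any benefit from randomness requires an assumption.

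**Definition 1 (Dispersion).** A random vector $w$ is *$R$-dispersed* if $d_{\rm TV}(w,e^\tau w)\le R|\tau|$ for all real $\tau$.

For example, every linear image of $X\sim\mathcal N(\mu,I_d)$ is $R$-dispersed with
$$R=\tfrac12\sqrt{2d+\|\mu\|^2}.\tag{4}$$
Indeed, the score of the family $e^\tau X$ is $X^\top(X-\mu)-d$, which has variance $2d+\|\mu\|^2$.

A Gaussian initial state thus qualifies whenever $x_{\rm per}$ lies within bounded Mahalanobis distance of its mean. Its covariance may be arbitrarily large, small or singular. Starting every repetition from rest generally does not qualify.

**Definition 2 (Model Class).** Fix $0<\delta_1\le\dots\le\delta_n\le1$, $\sigma>0$, $\alpha\in[1,2]$ and $R\ge\sqrt{2n}$. The class $\mathcal C$ consists of the models (1) such that:

1. the eigenvalues $p_i$ of $A$, ordered by increasing distance from $z$, satisfy $2M|z-p_i|\ge\delta_i$ for $i\le\min\{n,n_x\}$;
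2. the pairs $(w_q,N^{(q)})$ are i.i.d. across $q$;
3. $\mathbb EN^{(q)}=0$ and $\mathbb E\|N^{(q)}\|^\alpha\le\sigma^\alpha$;
4. $w_q$ has a finite first moment and is $R$-dispersed.

As in [1, Assumption 2], dependence within a repetition is unrestricted. The case $\alpha=1$ corresponds to the moment hypothesis made there.

Set $\delta_i=1$ for $i>n$. Condition 1 then holds for all $i$. Indeed, $\operatorname{Im}z\ge2/M$, and at most $n$ eigenvalues lie in the open upper half-plane.

### B. Condition Numbers and Risk

For an integer $r\ge1$, define
$$\Gamma_r=\min_{0\le j<r}\Big(\prod_{i>j}\delta_i^{-1}\Big)^{1/(r-j)},\qquad\Gamma=\Gamma_1=\prod_i\delta_i^{-1}.\tag{5}$$
We have $1\le\Gamma_r\le\Gamma^{1/r}$, and $\Gamma_r=1$ for $r>n$. If all $n$ distances are equal, then $\Gamma_r=\Gamma^{1/r}$ for $r\le n$. We also write
$$\rho=Q^{-(1-1/\alpha)}$$
for the rate at which averaging reduces the noise.

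The worst-case error of an estimator and the minimax error are
$$\mathcal E_Q(\hat H)=\inf\Big\{x\ge0:\ \sup_{\mathcal C}\mathbb P\big(|\hat H-H(z)|>x\big)\le\tfrac14\Big\},\qquad\mathcal E_Q^\star=\inf_{\hat H}\mathcal E_Q(\hat H).$$

## IV. Main Results: The Value of Repeated Experiments

### A. The Minimax Error

**Theorem 1 (Minimax Error).** Under Assumption 1, for every $Q\ge1$ the minimax error over $\mathcal C$ satisfies
$$\boxed{\ \mathcal E^\star_Q\ \asymp\ \sigma\,\Gamma\,\min\{\Gamma_{Q+1},\ \rho\,\Gamma\}.\ }\tag{6}$$
The upper constant also depends on $R$. Neither constant depends on $Q$, $\alpha$, $\sigma$ or the $\delta_i$.

There are three regimes. For $Q<n$ the error is of order $\sigma\Gamma\Gamma_{Q+1}$. The index is $Q+1$ because the forced response and the $Q$ transients give $Q+1$ views of the same poles. For $Q\ge n$ the error stays at $\sigma\Gamma$ as long as $\rho\Gamma\ge1$. Only then does it decay, as $\sigma\rho\Gamma^2$. If $\alpha=1$, the third regime never begins.

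**Remark 1 (Scope of the Lower Bound).** The lower bound does not use persistent excitation, and all its examples are minimal plants with Gaussian initial states. For $Q\le n$, the noise is white, Gaussian and independent of the state. For $Q>n$, the noise depends on the state, and it can be taken Gaussian if $\alpha=2$. We do not claim the plateau for noise independent of the state.

**Remark 2 (Role of Dispersion).** If dispersion is dropped from Definition 2, the same proofs show that the minimax error is of order $\sigma\rho\Gamma^2$.

### B. An Estimator Attaining the Limit

The decision variables are complex polynomials $\hat a,\hat b,\hat c_1,\dots,\hat c_Q$ of degree below $L$. With residuals
$$r_q=\hat aY^{(q)}-\hat bU-\hat c_q\Omega,$$
solve the second-order cone program
$$\min_{\hat a(z)=1}\ \ \frac1Q\sum_q\|r_q\|+\frac1\rho\Big\|\frac1Q\sum_qr_q\Big\|+\varepsilon\max_k|\hat a(z_k)|,\tag{7}$$
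and return $\hat H=\hat b(z)$. For $\varepsilon>0$ the objective is coercive by Assumption 1, so a minimizer exists.

The residual is Levy's equation error [10], with a transient polynomial as in [2] and a local normalization as in [3]. The last term bounds the Lipschitz constant of the residual in the data, which is the Wasserstein regularization used in [1]. The middle term exploits the zero mean of the noise.

**Theorem 2 (Achievability).** Let Assumption 1 hold, let $\beta\in(0,1)$, and set $\varepsilon=6\sigma/\beta$. For every model in $\mathcal C$, with probability at least $1-\beta$, every minimizer of (7) satisfies
$$|\hat H-H(z)|\lesssim\frac{\sigma\Gamma}\beta\min\Big\{\frac R\beta\,\Gamma_{Q+1},\ \rho\,\Gamma\Big\}.$$
The bound given by the second term does not require dispersion.

The program uses $\sigma$ and $\alpha$, but not $R$, the $\delta_i$ or the exact order.

### C. Limits of Existing Estimators

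**Theorem 3 (Suboptimality).** Let Assumption 1 hold.

(i) Let $Q\ge2$, and fix any radius $\varepsilon>0$ and any weights, independently of the data. Every estimator obtained by selecting a minimizer of (3) has
$$\mathcal E_Q(\hat H)\gtrsim\sigma\rho\,\Gamma^2.$$

(ii) Every estimator that uses only the averaged record $\frac1Q\sum_qY^{(q)}$ has
$$\mathcal E_Q(\hat H)\gtrsim\sigma\,\Gamma\,\Gamma_2/\sqrt Q.$$

Both bounds hold with noise independent of the initial state.

In view of Remark 2, part (i) says that (3) gains nothing from dispersion in the worst case. For $\alpha=1$ and $Q\ge\max\{2,n\}$, its error is at least of order $\sigma\Gamma^2$, while the optimum is $\sigma\Gamma$. Part (ii) covers the averaged-SVD baseline of [1].

## V. Analytical Case Study

Take the experiment of [1], with $M=28$, $U_k=1$ on odd bins and $U_k=0$ on even bins, and let $m$ be odd. If $\phi U+\psi\Omega=0$, then $\psi$ vanishes at 27 points. For degrees below 27 this forces $\psi=0$, and then $\phi=0$. Assumption 1 therefore holds whenever $L+2n\le27$.

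Let $n=3$, $L=7$ and $\delta_1=\delta_2=\delta_3=\delta$, so that three modes may lie at normalized distance $\delta$ from the test frequency. For finite-variance noise ($\alpha=2$), the errors divided by $\sigma$ have the following orders.

| Repetitions | Minimax error, attained by (7) | Lower bound for (3) |
|---|---|---|
| $Q=1$ | $\delta^{-9/2}$ | not covered by Theorem 3(i) |
| $Q=2$ | $\delta^{-4}$ | $\delta^{-6}$ |
| $3\le Q\le\delta^{-6}$ | $\delta^{-3}$ | $\delta^{-6}Q^{-1/2}$ |
| $Q\ge\delta^{-6}$ | $\delta^{-6}Q^{-1/2}$ | $\delta^{-6}Q^{-1/2}$ |

Up to a constant, three repetitions from dispersed initial states are as useful as $\delta^{-6}$ of them.

## VI. Conclusion

For stable SISO plants with dispersed initial states, the worst-case error of the estimator of [1] can be reduced from at least $\sigma\rho\Gamma^2$ to the value (6), and no further. The dependence of the constants on the record length remains open. So do the multi-input case and the large-$Q$ rate for noise independent of the initial state.

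## Appendix

Throughout, $\upsilon=U_m/z$, so that $U-\upsilon\Omega$ vanishes at bin $m$.

### A. The Upper Bound

A *relation* for vectors $w_0,\dots,w_s$ is a tuple of complex polynomials $f_0,\dots,f_s$ of degree at most $2n$ with
$$\|f_q\|_\infty\le1\quad\text{for all }q,\qquad\sum_{q=0}^sf_q(A)w_q=0.$$
We construct one by treating the poles one at a time, as in matrix Padé algorithms [11], using contractive factors.

**Lemma 1.** Let $s\le n$, and let $A$ satisfy condition 1 of Definition 2. Any vectors $w_0,\dots,w_s$ admit a relation with $\max_q|f_q(z)|\ge\kappa_0$, where $\kappa_0=c/\Gamma_{s+1}$.

*Proof.* Put $r=s+1$ and $\Lambda(f)=\sum_qf_q(A)w_q$. For a scalar polynomial $g$ we have $\Lambda(gf)=g(A)\Lambda(f)$. Triangularizing $A$ gives subspaces
$$\mathbb C^{n_x}=V_0\supset V_1\supset\dots\supset V_{n_x}=\{0\},$$
each of codimension one in its predecessor, with $(A-p_iI)V_{i-1}\subset V_i$.

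We build $r\times r$ polynomial matrices $F_i$ with $\Lambda(F_ix)\in V_i$ for all $x\in\mathbb C^r$, starting from $F_0=I$. Given $F_{i-1}$, the set $\{x:\Lambda(F_{i-1}x)\in V_i\}$ contains a hyperplane. Let $\Pi_i$ be the orthogonal projector onto its normal line, and set
$$E_i(\zeta)=I-\Pi_i+\tfrac12(\zeta-p_i)\Pi_i,\qquad F_i=F_{i-1}E_i.$$
Then $F_i$ has the required property. Each $E_i$ is a contraction on the unit circle, so every column of $F=F_{n_x}$ is a relation.

Fix $j<r$ and write $F(z)=PS$, where $P$ is the product of the first $\min\{j,n_x\}$ factors. The matrix $P$ fixes pointwise a subspace of dimension at least $r-j$, and $S$ is an invertible contraction. By the Courant–Fischer theorem, $\|PS\|$ is at least the $(j+1)$-th largest singular value of $S$. All singular values of $S$ are at most one, so
$$\|F(z)\|\ge|\det S|^{1/(r-j)}\gtrsim\Big(\prod_{i>j}\delta_i\Big)^{1/(r-j)}.$$
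Maximize over $j$ and take the column containing the largest entry of $F(z)$. ∎

*Proof of Theorem 2.*

**Step 1: The noise-free residuals are small.** Let a bar denote the average over $q$. By symmetrization,
$$\mathbb E\Big\|\sum_qN^{(q)}\Big\|\le2\,\mathbb E\Big(\sum_q\|N^{(q)}\|^2\Big)^{1/2}\le2\,\mathbb E\Big(\sum_q\|N^{(q)}\|^\alpha\Big)^{1/\alpha}\le2Q^{1/\alpha}\sigma.$$
By Markov's inequality, with probability at least $1-\beta/2$,
$$\frac1Q\sum_q\|N^{(q)}\|+\frac1\rho\|\bar N\|\le\varepsilon.\tag{8}$$
Assume (8). Define the polynomials
$$a=\det(\zeta I-A),\qquad b=aH,\qquad c_q=a\,C(\zeta I-A)^{-1}w_q.$$
We have $\|a\|_\infty\le4^n$ and $|a(z)|\gtrsim1/\Gamma$. The feasible point $(a,b,c_1,\dots,c_Q)/a(z)$ has residuals $aN^{(q)}/a(z)$. Hence the optimal value $J$ of (7) satisfies $J\lesssim\varepsilon\Gamma$.

At a minimizer, put $e_q=r_q-\hat aN^{(q)}$. The triangle inequality and (8) give
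$$\frac1Q\sum_q\|e_q\|+\frac1\rho\|\bar e\|\le J\lesssim\varepsilon\Gamma.\tag{9}$$

**Step 2: The averaging bound.** Let $\phi=\hat ab-a\hat b$ and $\psi_q=\hat ac_q-a\hat c_q$. These have degree below $L+2n$, and
$$ae_q=\phi U+\psi_q\Omega,\qquad\Delta:=H(z)-\hat H=\frac{\phi(z)}{a(z)}.\tag{10}$$
Applying (2) to the first identity and to its average gives
$$\|\phi\|_\infty+\|\psi_q\|_\infty\lesssim\|e_q\|,\qquad\|\phi\|_\infty\lesssim\|\bar e\|.$$
With (9), this yields $|\Delta|\lesssim\varepsilon\rho\Gamma^2$.

**Step 3: Every relation bounds the error.** Let $s=\min\{Q,n\}$, so that $\Gamma_{s+1}=\Gamma_{Q+1}$. Put $w_0=B$, and let $f$ be a relation for $w_0,\dots,w_s$. Then
$$\frac{f_0b+\sum_{q\ge1}f_qc_q}a=f_0D+C(\zeta I-A)^{-1}\sum_{q\ge0}\big(f_q(\zeta)I-f_q(A)\big)w_q$$
is a polynomial. Therefore so is
$$h=\Big(f_0\phi+\sum_{q=1}^sf_q\psi_q\Big)\Big/a.$$
The Mahler measure $\mathsf M$ is multiplicative, and $\mathsf M(a)\ge1$ because $a$ is monic. Hence
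$$|h(z)|\le2^{\deg h}\,\mathsf M(h)\le2^{\deg h}\|ah\|_\infty\lesssim\sum_{q=1}^s\|e_q\|.$$
Bin $m$ of (10) reads $\psi_q(z)/a(z)=e_{q,m}/z-\upsilon\Delta$. Substituting this in $h(z)$ gives
$$\kappa\,|\Delta|\lesssim\sum_{q=1}^s\|e_q\|,\qquad\kappa:=\max_f\Big|f_0(z)-\upsilon\sum_{q=1}^sf_q(z)\Big|.\tag{11}$$
The maximum is over all relations. It is an upper semicontinuous, hence measurable, function of $w=(w_1,\dots,w_s)$.

**Step 4: Dispersion makes $\kappa$ large.** Let $\kappa_1=\kappa_0\min\{|\upsilon|,1/(s+1)\}$. For $0<t\le1/4$, we claim that the set $\mathcal B=\{w:\kappa<t\kappa_1\}$ satisfies
$$\mathbb P(\mathcal B)\le4sRt.\tag{12}$$

Let $w\in\mathcal B$ and take $f$ from Lemma 1. Some $q\ge1$ has $|\upsilon f_q(z)|\ge\kappa_1$. Otherwise $|f_q(z)|<\kappa_0$ for all $q\ge1$ and $|f_0(z)|<(s+t)\kappa_1<\kappa_0$, contradicting the lemma.

Let $D_q$ multiply $w_q$ by $(1-2t)^{-1}$. For $k\ge1$, multiplying $f_q$ by $(1-2t)^k$ gives a relation for $D_q^kw$. This changes the expression inside the modulus in (11) by at least $2t\kappa_1$, so $D_q^kw\notin\mathcal B$. Thus $\mathcal B$ is the union of the $s$ sets
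$$\mathcal B_q=\{w\in\mathcal B:\ D_q^kw\notin\mathcal B\text{ for all }k\ge1\}.$$
The set $\mathcal U=\bigcup_{k\ge0}D_q^k\mathcal B_q$ is the disjoint union of $\mathcal B_q$ and $D_q\mathcal U$. By independence and dispersion,
$$\mathbb P(\mathcal B_q)=\mathbb P(\mathcal U)-\mathbb P(D_q\mathcal U)\le-R\log(1-2t)\le4Rt.$$
This proves (12).

**Step 5: Combining groups.** Take $t=\beta/(16sR)$ and form $\lfloor Q/s\rfloor$ disjoint groups of $s$ repetitions. By (12) and Markov's inequality, with probability at least $1-\beta/2$, at least half of the groups have $\kappa\ge t\kappa_1$. Summing (11) over these groups and using (9) gives
$$|\Delta|\lesssim\frac{\varepsilon\Gamma}{t\kappa_1}\lesssim\frac R\beta\,\varepsilon\,\Gamma\,\Gamma_{Q+1}.$$
Together with Step 2, this proves the theorem. ∎

### B. Construction of Hard Plants

Call distinct points $p_1,\dots,p_n$ of the open unit disc *admissible* if
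$$\delta_j<2M|z-p_j|<2\delta_j\quad\text{for all }j.$$
Admissible tuples form a nonempty open set. They satisfy $\operatorname{Im}p_j>1/M$ and $|z_k-p_j|\ge1/M$ for $k\ne m$. Consequently
$$\chi(\zeta)=\prod_j\frac{z-p_j}{\zeta-p_j}\quad\text{satisfies}\quad\chi(z)=1,\qquad|\chi(z_k)|\le1/\Gamma\quad(k\ne m).\tag{13}$$

For functions and spectra, write $g^\#(\zeta)=g(\zeta)+\overline{g(\bar\zeta)}$ and $S^\#_k=S_k+\overline{S_{-k}}$. Then $(gU)^\#=g^\#U$ and $(g\Omega)^\#=g^\#\Omega$. If $g(z)=1$, the parallelogram law shows that, for any prescribed $|t|$,
$$|(tg)^\#(z)|\ge|t|\quad\text{for real }t\text{ or for imaginary }t.\tag{14}$$

On the state space $\mathbb C^n\cong\mathbb R^{2n}$, take $A=\operatorname{diag}(p_j)$, $Cx=2\operatorname{Re}\sum_jx_j$ and $D=0$. This real system satisfies condition 1 of Definition 2, and
$$C(\zeta I-A)^{-1}x=\Big(\sum_j\frac{x_j}{\zeta-p_j}\Big)^\#.$$
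We may therefore specify $B$ and $w_q$ by strictly proper rational functions with at most simple poles at the $p_j$. The plant is minimal when $B$ has no zero entry.

The next lemma shows that Lemma 1 loses nothing in order. Its allocation of poles follows McNaughton's wrap-around scheduling rule [12].

**Lemma 2.** For admissible $p$ and $r\ge1$, there is an $r\times r$ polynomial matrix $F$ such that:

(a) $\|F(z)\|\le1/\Gamma_r$;

(b) $\|F(z_k)^{-1}\|\le M^n$ for $k\ne m$;

(c) $F^{-1}$ is proper, and its only poles are simple poles at the $p_j$, with residues of rank one.

*Proof.* We take $F$ to be a product of constant unitary matrices and one factor $\operatorname{diag}(1,\dots,\zeta-p_j,\dots,1)$ for each $j$. Every such product satisfies (b) and (c).

Define the *loads* $\ell_j=-\log|z-p_j|\ge\log(1/\delta_j)$ and the *level* $\lambda=\log\Gamma_r$. If $\lambda=0$, any product satisfies (a), so assume $\lambda>0$. We have
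$$\sum_j\min\{\ell_j,\lambda\}\ge r\lambda.\tag{15}$$
To see this, let $j_0$ count the indices with $\log(1/\delta_i)>\lambda$. If $j_0\ge r$, then (15) is clear. Otherwise (5) gives $\sum_{i>j_0}\log(1/\delta_i)\ge(r-j_0)\lambda$.

We add factors one at a time, keeping the value at $z$ in the form $\operatorname{diag}(e^{-x_1},\dots,e^{-x_r})$, and stop when all $x_i\ge\lambda$. First give each load $\ell_j\ge\lambda$ its own coordinate. Then add each remaining load $\ell_j$ to the first coordinate whose current value $x$ is below $\lambda$.

If $x+\ell_j\le\lambda$, or if this is the last coordinate, use a diagonal factor. Otherwise also use the next coordinate, which is still empty, and consider
$$\operatorname{diag}(e^{-x},1)\ O\ \operatorname{diag}(z-p_j,1),$$
where $O$ is a rotation. As its angle moves from $0$ to $\pi/2$, the smaller singular value moves continuously from $e^{-x-\ell_j}$ to $e^{-\max\{x,\ell_j\}}$. At some angle it equals $e^{-\lambda}$, and the other singular value is then $e^{-(x+\ell_j-\lambda)}$. Unitary factors on both sides restore the diagonal form.

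The overflow thus passes to the next coordinate without loss. By (15), all coordinates reach $\lambda$. The unused factors are contractions at $z$, so appending them preserves (a). ∎

### C. The Lower Bounds

Let $\iota$ be a Bernoulli variable with mean $1/(4Q)$, and put $\nu=1-4Q\iota$. Then
$$\mathbb E\nu=0,\qquad(\mathbb E|\nu|^\alpha)^{1/\alpha}\le3/\rho.\tag{16}$$
With probability at least $3/4$, $Q$ independent copies of $\nu$ all equal $1$. This is the usual device for hiding a mean under heavy tails; see [13].

*Proof of Theorem 1.* The upper bound is Theorem 2 with $\beta=1/4$. Step 1 below proves the lower bound for $Q\ge n$, where $\Gamma_{Q+1}=1$. Steps 2 and 3 prove it for $Q\le n$.

**Step 1: The plateau.** Take two disjoint admissible pole sets, with functions $\chi_0,\chi_1$ as in (13). Expand
$$\theta:=\chi_0\chi_1=g_0-g_1$$
in partial fractions, where $g_i$ has the poles of $\chi_i$. All residues are nonzero. With $S=\theta\,(U-\upsilon\Omega)$, (13) gives
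$$\|(\theta-\chi_i)\Omega\|\lesssim\Gamma^{-1},\qquad\|S\|\lesssim\Gamma^{-2}.$$

In each repetition, draw independent standard normal variables $\xi_0,\xi_1$ and an independent copy of $\nu$. Define two models by applying $\#$ to the entries below.

| Model | $H$ | $C(\zeta I-A)^{-1}w$ | Noise |
|---|---|---|---|
| 0 | $tg_0$ | $t\upsilon[(\xi_0-1)g_0+\xi_1(g_0-\chi_0)]$ | $t\upsilon\xi_1(\chi_0-\theta)\Omega$ |
| 1 | $tg_1$ | $t\upsilon[\xi_0(g_1+\chi_1)+(\xi_1-1)g_1]$ | $t\upsilon\xi_0(\theta-\chi_1)\Omega+t\nu S$ |

Both mismatches are $(\sqrt5/2)$-dispersed by (4). Both noises are centred, and by (16) their $L^\alpha$ norms are $\lesssim|t|(\Gamma^{-1}+\rho^{-1}\Gamma^{-2})$. Both models therefore lie in $\mathcal C$ for
$$|t|=c\,\sigma\min\{\Gamma,\rho\Gamma^2\}.$$

When $\nu=1$, both models produce the record
$$\big(tg_0(U-\upsilon\Omega)+t\upsilon(\xi_0g_0+\xi_1g_1)\Omega\big)^\#.$$
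So the two laws of the $Q$ records are within total variation $1/4$. By (14) applied to $\theta$, we can choose $t$ so that the two values of $H(z)$ differ by at least $|t|$. At any tolerance below $|t|/2$, the two error probabilities of an estimator then sum to at least $3/4$. Hence $\mathcal E_Q^\star\ge|t|/2$.

Two variants justify the remarks. For $\alpha=2$, delete $t\nu S$ and add $2\sqrt Q\,t\xi_2S$ to both noises, with $\xi_2$ a further standard normal. The two data sets then differ by a shift of norm $1/2$ in a standard Gaussian vector, so their total variation distance is again below $1/4$. For Remark 2, set $\xi_0=\xi_1=0$, which allows $|t|=c\sigma\rho\Gamma^2$.

**Step 2: A nearly invisible direction.** Let $Q\le n$ and $r=Q+1$. Collect the poles, $B$ and the realized mismatches in
$$\vartheta=(p,X),\qquad X=[B\ \ w_1\ \cdots\ w_Q]\in\mathbb C^{n\times r}.$$
With $X_j$ the $j$-th row of $X$, define
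$$\mathbf g=(g_0,\dots,g_Q)=\sum_j\frac{X_j}{\zeta-p_j}.$$
The noise-free data and the target are the smooth functions
$$\Phi(\vartheta)=\big((g_0U+g_q\Omega)^\#\big)_{q=1}^Q,\qquad\eta(\vartheta)=g_0^\#(z).$$

Fix an admissible $p^\circ$ and take $F$ from Lemma 2. Let row $j$ of $X^\circ$ span the row space of the residue of $F^{-1}$ at $p_j^\circ$. Consider $\vartheta=(p^\circ,X^\circ\Xi)$ with $\Xi\in\mathbb C^{r\times r}$ invertible. For $t\in\{1,\mathrm i\}$, put
$$v=t\,(1,-\upsilon,\dots,-\upsilon),\qquad\dot{\mathbf g}(\zeta)=\chi(\zeta)\,v\,\Xi^{-1}F(z)F(\zeta)^{-1}\Xi.$$
By Lemma 2(c), $\dot{\mathbf g}$ is strictly proper and has poles of order at most two at the $p_j^\circ$. Its double-pole coefficient at $p_j^\circ$ is a multiple of $X_j$. Hence
$$\dot{\mathbf g}=\sum_j\Big(\frac{\dot X_j}{\zeta-p_j^\circ}+\frac{\dot p_jX_j}{(\zeta-p_j^\circ)^2}\Big)$$
is the derivative of $\mathbf g$ along some direction $\dot\vartheta=(\dot p,\dot X)$.

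Since $\dot{\mathbf g}(z)=v$, each $\dot g_0U+\dot g_q\Omega$ vanishes at bin $m$. At the other bins, use (13) and Lemma 2(a),(b). Choosing $t$ by (14), we obtain
$$\|D\Phi(\vartheta)\dot\vartheta\|\lesssim\frac{\|\Xi\|\,\|\Xi^{-1}\|}{\Gamma\,\Gamma_r},\qquad|D\eta(\vartheta)\dot\vartheta|\ge1.\tag{17}$$

**Step 3: From the direction to a lower bound.** The direction depends on the realized initial states, so we use a prior rather than two fixed models. Let $\mathcal G$ be the open set of $\vartheta$, with admissible poles, for which some direction satisfies
$$\|D\Phi(\vartheta)\dot\vartheta\|<\frac{K_0}{\Gamma\,\Gamma_r},\qquad|D\eta(\vartheta)\dot\vartheta|>\frac12.\tag{18}$$
Let $\Xi$ have i.i.d. standard complex Gaussian entries. By (17), for a suitable constant $K_0\lesssim1$, we have $(p^\circ,X^\circ\Xi)\in\mathcal G$ with probability above $0.9$.

Independently, draw $p$ uniformly from a ball of radius $\epsilon_0$ around $p^\circ$ and a standard complex Gaussian $n\times r$ matrix $\Xi'$. Put $X=X^\circ\Xi+\epsilon_0\Xi'$. For small $\epsilon_0$, the poles are admissible, $\vartheta$ has a Lebesgue density $\varpi$, and $\mathbb P(\mathcal G)>0.9$ because $\mathcal G$ is open. Given the plant $(p,B)$, the $w_q$ are i.i.d. centred Gaussian, so they are $\sqrt n$-dispersed by (4).

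Let the noise be independent of $\vartheta$ and equal to $\varsigma=\sigma/\sqrt{2M}$ times a standard Gaussian vector in the real Euclidean space of conjugate-symmetric spectra. Each plant then gives a model in $\mathcal C$.

By compactness and continuity, there are finitely many disjoint bounded Borel sets $\mathcal G_i$, of total prior mass above $0.9$, such that a single direction $\dot\vartheta_i$ satisfies (18) on the closure of $\mathcal G_i$. Put $u=\varsigma\,\Gamma\,\Gamma_r/(2K_0)$. For sufficiently small $\sigma$ and all $\vartheta\in\mathcal G_i$,
$$\|\Phi(\vartheta+u\dot\vartheta_i)-\Phi(\vartheta)\|\le\varsigma/2,\qquad|\eta(\vartheta+u\dot\vartheta_i)-\eta(\vartheta)|>u/2.$$
The two conditional laws of the data are then within total variation $0.2$. For any estimator, the function $e(\vartheta)=\mathbb P(|\hat H-\eta(\vartheta)|>u/4\mid\vartheta)$ therefore satisfies
$$e(\vartheta)+e(\vartheta+u\dot\vartheta_i)\ge0.8\quad\text{on }\mathcal G_i.$$

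Integrate against $\varpi\mathbf 1_{\mathcal G_i}$ and sum over $i$. Since $0\le e\le1$ and translation is continuous in $L^1$,
$$2\int e\,\varpi\ \ge\ 0.72-o(1)\qquad(\sigma\to0),$$
uniformly over estimators. For small $\sigma$, some plant thus has error probability above $1/4$, and
$$\mathcal E_Q^\star\ge u/4\gtrsim\sigma\,\Gamma\,\Gamma_{Q+1}.$$
Rescaling the output and the noise shows that $\mathcal E_Q^\star$ is proportional to $\sigma$. The bound therefore holds for all $\sigma$. ∎

*Proof of Theorem 3.*

(ii) Consider the Gaussian models of Step 3 with one repetition and noise level $\sigma/\sqrt Q$. Each record has the law of the average of $Q$ records whose mismatch and noise are multiplied by $\sqrt Q$. The rescaled models lie in $\mathcal C$, so the bound of Step 3 with $r=2$ applies.

(i) **The model.** Fix admissible poles, and let $a$ be the real characteristic polynomial, of degree $2n$. Put
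$$\theta=(t\chi^2)^\#,\qquad\theta'=(t\upsilon\chi^2)^\#,\qquad S=\theta U-\theta'\Omega.$$
By (13), $\|S\|\lesssim|t|\Gamma^{-2}$. By (14) and (16), we can choose $t$ so that the noise $\nu S$ satisfies condition 3 of Definition 2 and
$$|\theta(z)|\gtrsim\sigma\rho\,\Gamma^2.$$
Take $H=T/a$ and $w_q=\xi_qB$, where the $\xi_q$ are standard normal and $T>0$ is large. This model lies in $\mathcal C$. With probability at least $3/4$, we have $\xi_1\ne\xi_2$ and
$$Y^{(q)}=T\,(U+\xi_q\Omega)/a+S\quad\text{for all }q.$$
We show that on this event the error of every minimizer of (3) tends to $\theta(z)$ as $T\to\infty$. For large $T$, the error then exceeds $|\theta(z)|/2$ with probability above $1/4$, which proves (i).

**The residuals.** For each $G$, define functionals on polynomials of degree below $L+2n$ by
$$\lambda(f)=\sum_kG_kU_k\frac{f(z_k)}{a(z_k)}-U_m\frac{f(z)}{a(z)},\qquad\mu(f)=\sum_kG_kz_k\frac{f(z_k)}{a(z_k)}.$$
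By Assumption 1, the affine map $G\mapsto(\lambda,\mu)$ is onto. The constraints of (3) say that $\lambda$ and $\mu$ vanish on the multiples of $a$. Such functionals correspond bijectively, through $\vec\lambda=(\lambda(\zeta^i))_{0\le i<L}$, to the space $\mathcal O\subset\mathbb C^L$ of sequences satisfying the recurrence with characteristic polynomial $a$. Since $L>2n$ and $a(z)\ne0$, we have $K\notin\mathcal O$.

Writing $y=(H(z)+\Delta)U_m$, the $q$-th residual in (3) is
$$T(\vec\lambda+\xi_q\vec\mu)+\Psi(S)G-KU_m\Delta.\tag{19}$$

Let $\Theta_0=\{G:\lambda=\mu=0\}$. For $0\le i<L-2n$, the functions $\zeta^ia^2\theta$ and $\zeta^ia^2\theta'$ are polynomials of degree below $L+2n$. Hence, for $G\in\Theta_0$,
$$\sum_kG_kz_k^ia(z_k)S_k=U_mz^ia(z)\theta(z).$$
Equivalently,
$$x(G):=\Psi(S)G-KU_m\theta(z)\in\mathcal O\qquad(G\in\Theta_0).\tag{20}$$

**The optimal value.** Let $G^\circ$ minimize $\mathcal L$ on $\Theta_0$. Choose $G'$ so that $G^\circ+G'$ is feasible with $\vec\lambda=-x(G^\circ)$ and $\vec\mu=0$. At $G=G^\circ+G'/T$ and $\Delta=\theta(z)$, every residual equals $\Psi(S)G'/T$. The optimal value of (3) is therefore at most $\varepsilon\mathcal L(G^\circ)+o(1)$.

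**The limit.** Take minimizers along any sequence $T\to\infty$. Their vectors $G$ and their residuals are bounded. Reducing (19) modulo $\mathcal O$ shows that $\Delta$ is bounded. Thus $T(\vec\lambda+\xi_q\vec\mu)$ is bounded for $q=1,2$, and $\xi_1\ne\xi_2$ gives $\vec\lambda,\vec\mu\to0$.

Every limit point $(G,\Delta)$ therefore has $G\in\Theta_0$, and so $\mathcal L(G)\ge\mathcal L(G^\circ)$. By the bound on the optimal value, the residuals tend to zero along the corresponding subsequence. Reducing (19) modulo $\mathcal O$ once more and using (20) gives
$$KU_m\big(\theta(z)-\Delta\big)\in\mathcal O.$$
Since $K\notin\mathcal O$, it follows that $\Delta=\theta(z)$. ∎
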